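\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Yc}{Y_{\mathrm{c}}}
\newcommand{\Ya}{Y_{\mathrm{ad}}}
\newcommand{\Yf}{Y_{\mathrm{f}}}

\begin{document}
\begin{frontmatter}

\title{Optimal Harvesting of a L\'evy-Driven Logistic Model with Perfect Foresight: Exact Yield and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the largest long-run yield that can be taken from a stochastic logistic population when the whole future of the noise is known. For every stationary ergodic environment with positive logarithmic growth rate, we construct an optimal strategy from a concave majorant and give an exact formula for its yield. If the noise is L\'evy with finite mean growth rate $r$, we prove that this yield lies between $rK/4$ and $rK$, where $K$ is the mean unharvested population size. Both constants are sharp. The rule that sets the effort equal to the per capita competition rate yields exactly $rK/4$, so it secures one quarter of the perfect-foresight yield without knowing the law of the noise. No nondecreasing locally Lipschitz feedback rule has a better guarantee over this class of noises. For Brownian noise we express the yield through the maximum of a Bessel bridge. For weak one-sided tempered stable noise with no Brownian part, we find the leading term of the gain from foresight, which changes form at stability index $3/2$.
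\end{abstract}

\end{frontmatter}

\section{Introduction}

The formula $rK/4$ for the maximum sustainable yield of a logistic population is a starting point of renewable resource management \cite{clark}. In a random environment, the attainable yield also depends on what the manager knows. The effort may be fixed once and for all, it may respond to the observed population, or it may anticipate future disturbances.

The first two cases have been studied extensively. Constant effort under Gaussian noise goes back to Beddington and May \cite{bm}, and effort depending on the population size was considered by Braumann \cite{braumann}. For diffusion models, Hening, Nguyen, Ungureanu and Wong \cite{hnuw} and Alvarez and Hening \cite{ah} proved that threshold strategies are optimal among non-anticipating ones. Later work covers ambiguity and quotas \cite{chs,ems}. Recently, Deng and Zhang \cite{dz} considered the jump model
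\begin{equation}\label{model}
\dd x(t)=x(t)[a-h-bx(t)]\,\dd t+\tau x(t)\,\dd B(t)+\sigma x(t-)\,\dd L(t).
\end{equation}
Here $b>0$, $B$ is a Brownian motion, and $L$ is an independent L\'evy process whose jumps in $(0,1]$ are compensated and whose L\'evy measure is
\[
\nu(\dd z)=e^{-\lambda z}z^{-1-\beta}\,\dd z,\qquad z>0,\quad \beta\in(0,2),\quad\lambda>0 .
\]
They showed that, if
\[
A=a-\frac{\tau^2}{2}+\int_0^\infty\bigl[\ln(1+\sigma z)-\sigma z\mathbf 1_{\{z\le1\}}\bigr]\nu(\dd z)
\]
is positive, then the best constant effort is $A/2$ and its yield is $\Yc=A^2/(4b)$.

In \cite{dz} the jumps represent restocking, and it is remarked there that such interventions are partly planned. This raises the third case, because a manager who knows the schedule can act before a jump. The yield under perfect foresight is also a ceiling on what any monitoring or forecasting system can deliver. Environmental prediction has been analysed in discrete time by Costello, Polasky and Solow \cite{cps}, and known periodic environments are treated in \cite{fw,xbd,carson}. To our knowledge, the perfect-foresight yield of \eqref{model} has not been found, even when $\sigma=0$.

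We work with a general \emph{environment} $\xi=(\xi_t)_{t\in\R}$. This is a c\`adl\`ag process with $\xi_0=0$, and $e^{\xi_t}$ is the growth factor in the absence of competition and harvesting. Two assumptions will be used.
\begin{itemize}
\item[(E)] The law of $\xi$ is invariant and ergodic under the shifts $\xi\mapsto\xi_{s+\cdot}-\xi_s$, and $\xi_t/t\to A\in(0,\infty)$ almost surely (a.s.) as $|t|\to\infty$.
\item[(L)] $\xi$ is a L\'evy process, with jumps of either sign, such that $A=\E\xi_1>0$ and $r=\ln\E e^{\xi_1}<\infty$.
\end{itemize}
Assumption (L) implies (E) and $r\ge A$. We put $K=A/b$. In model \eqref{model}, $e^{\xi}$ is the stochastic exponential of $at+\tau B+\sigma L$. Then (L) holds whenever $A>0$, with $r=a+\sigma\int_1^\infty z\,\nu(\dd z)$.

Fix an initial size $x_0>0$ and write $x(t)=e^{\xi_t}y(t)$. A \emph{strategy} is a random measure $\mu\ge0$ on $[0,\infty)$, together with a right-continuous process $y\ge0$, such that
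\begin{equation}\label{dyn}
\dd y=-be^{\xi_t}y^2\,\dd t-\mu(\dd t),\qquad y(0-)=x_0 .
\end{equation}
The catch up to time $T$ is $H(T)=\int_{[0,T]}e^{\xi_t}\mu(\dd t)$, and the yield is $\limsup_{T\to\infty}\E H(T)/T$. An effort $h(t)$ corresponds to $\mu(\dd t)=h(t)y(t)\,\dd t$, and atoms of $\mu$ are lump catches.

Let $\Ya$ be the supremum of the yield over strategies adapted to the past of $\xi$, and let $\Yf$ be the supremum over all strategies. A manager with foresight may take a lump catch just before a downward jump. In the definition of $\Yf$ we therefore compute the catch with $\bar\xi_t=\max(\xi_{t-},\xi_t)$ in place of $\xi_t$. For model \eqref{model} this makes no difference.

The paper answers three questions.
\begin{enumerate}
\item \emph{What is optimal under perfect foresight?} Under (E) we give an optimal strategy and its almost sure yield. Its mean effort is always $A/2$, the optimal constant effort of \cite{dz}.
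\item \emph{How much can information be worth?} Under (L) we prove
\[
\tfrac14\,rK\le \Ya\le \Yf\le rK
\]
with sharp constants. The lower bound is the yield of the rule $h=bx$. This is a prophet inequality in the sense of Krengel and Sucheston \cite{ks}. The closest earlier estimate we know is $A^2/(4b)\le\Ya\le r^2/(4b)$ for Brownian noise \cite{hnuw,ah}. Its two sides differ by the unbounded factor $(r/A)^2$, and it does not cover foresight.
\item \emph{How do $\beta$ and $\lambda$ affect the value of foresight?} For \eqref{model} with $\tau=0$ and $\sigma\to0$, we find the leading term of $\Yf-\Yc$. It depends on $\lambda$ exactly when $\beta<3/2$.
\end{enumerate}

Section 2 treats the unharvested population and the rule $h=bx$ (Theorem 2.1). Section 3 solves the problem with foresight (Theorem 3.1). Section 4 proves the sharp bounds (Theorems 4.1 and 4.2). Section 5 evaluates the yield for Brownian and tempered stable noise (Theorems 5.1 and 5.2). Section 6 gives a numerical example and discusses the results.

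\section{Persistence and Stationarity}

In this section we describe the stationary unharvested population and derive the elementary bounds on the yield. Under (E), define
\[
I_t=b\int_{-\infty}^te^{\xi_s}\,\dd s,\qquad X_t=\frac{e^{\xi_t}}{I_t}.
\]
The map $t\mapsto I_t$ is an increasing bijection from $\R$ onto $(0,\infty)$, and $(\ln I_t)/t\to A$ as $|t|\to\infty$. The process $X$ is stationary and ergodic. Without harvesting, \eqref{dyn} gives $x(t)=e^{\xi_t}/(x_0^{-1}+I_t-I_0)$, so $x(t)/X_t\to1$. The next identities are known for exponential functionals of L\'evy processes \cite{by}.

\begin{lemma}\label{mom}
Under (E), $\E X_0=K$. Under (L), $b\,\E X_0^2=rK$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2.1}]
Since $b\int_0^TX_t\,\dd t=\ln(I_T/I_0)\sim AT$, the first claim follows from the ergodic theorem. Multiplying $I_0^{-1}-I_1^{-1}=b\int_0^1e^{\xi_t}I_t^{-2}\dd t$ by $e^{\xi_1}$ gives
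\[
e^{\xi_1}X_0=X_1+b\int_0^1e^{\xi_1-\xi_t}X_t^2\,\dd t .
\]
Under (L), $X_t$ is independent of the increments of $\xi$ after time $t$. Taking expectations, we get $(e^r-1)K=b\,\E X_0^2\,(e^r-1)/r$.
\end{proof}

\begin{lemma}\label{ui}
Under (L), the family $\{H(T)/T:T\ge1\}$ is uniformly integrable for every strategy.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2.2}]
By \eqref{dyn}, $1/y-I$ is nondecreasing while $y>0$. Hence $y(n)\le1/(I_n-I_{n-1})$ for $n\ge1$. Also $\mu((n,n+1])\le y(n)$, so
\[
H(n+1)-H(n)\le\frac1b\sup_{n-1\le s\le n}e^{\xi_n-\xi_s}\sup_{n\le t\le n+1}e^{\xi_t-\xi_n}.
\]
The two suprema are independent copies of $\sup_{0\le t\le1}e^{\xi_t}$. This variable is integrable, because the strong Markov property gives, for large fixed $c$,
\[
P\Bigl(\sup_{0\le t\le1}\xi_t>v\Bigr)\le2P(\xi_1\ge v-c).
\]
Likewise $H(1)\le x_0\sup_{0\le t\le1}e^{\xi_t}$. Averages of identically distributed integrable variables are uniformly integrable, and the claim follows.
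\end{proof}

\begin{theorem}\label{rule}
Under (L), the effort $h(t)=bx(t)$ has yield $rK/4$. Moreover, $\Ya\le r^2/(4b)$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 2.1}]
With this effort $\dd y=-2y^2\dd I$, so $x(t)/X_t\to1/2$. Hence $H(T)/T=T^{-1}\int_0^Tbx^2\dd t\to b\,\E X_0^2/4$ a.s. Lemmas \ref{mom} and \ref{ui} give the first claim.

For an adapted strategy, integration by parts shows that
\[
x(T)+H(T)-x_0-\int_0^T(rx-bx^2)\,\dd t
\]
is a local martingale. Since $rx-bx^2\le r^2/(4b)$, it is bounded below on bounded time intervals and is thus a supermartingale. Therefore $\E H(T)\le x_0+Tr^2/(4b)$.
\end{proof}

\section{Optimal Harvesting with Foresight}

Throughout this section we assume (E) and compute the catch with $\bar\xi$. The idea is to use $u=I_t$ as the time variable and to study the square root of the growth factor. Define $R$ on $(0,\infty)$ by
\[
R(I_t)=e^{\bar\xi_t/2},
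\]
and put $M(q)=\sup_{u>0}(R(u)-qu)$ for $q>0$. Let $C$ be the least concave majorant of $R$, and let $C'$ be its right derivative.

\begin{lemma}\label{conc}
The following hold a.s.
\begin{enumerate}
\item[(i)] $0<M(q)=\sup_u(C(u)-qu)<\infty$ for all $q>0$, and $C(0+)=0$.
\item[(ii)] $C'>0$. As $u\to\infty$, $C(u)=u^{1/2+o(1)}$ and $C'(u)=u^{-1/2+o(1)}$.
\item[(iii)] The measure $-\dd C'$ is carried by $\{u:C(u)=R(u)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 3.1}]
The function $R$ is locally bounded and upper semicontinuous. By (E), $R(u)=u^{1/2+o(1)}$ both as $u\to0$ and as $u\to\infty$. Hence $0<M(q)<\infty$, and $M(q)\to0$ as $q\to\infty$. Since $R(u)\le C(u)\le M(q)+qu$, (i) follows.

For $0<\varepsilon<1/2$, $R$ has a concave majorant of the form $c+u^{1/2+\varepsilon}$. This gives the estimate for $C$. A concave function tending to infinity has positive slope. Furthermore, for $v=u^{1+\varepsilon}$ and large $u$,
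\[
\frac{C(v)}{2v}\le\frac{C(v)-C(u)}{v-u}\le C'(u)\le\frac{C(u)}u ,
\]
which proves (ii).

If $R(u)<C(u)$, then by upper semicontinuity a short chord of $C$ around $u$ lies above $R$. By minimality, $C$ is affine near $u$. This proves (iii).
\end{proof}

We shall compute the yield by measuring sets of straight lines. Identify the line $u\mapsto\alpha+qu$ with $(\alpha,q)\in\R\times(0,\infty)$, and write $|S|=2\iint_S\dd\alpha\,\dd q$. Shifting $\xi$ by $s$ replaces $I_t$ by $e^{-\xi_s}I_{s+t}$ and $R(u)$ by $e^{-\xi_s/2}R(e^{\xi_s}u)$, and it acts on $C$ as on $R$. The corresponding map of lines,
\begin{equation}\label{shift}
(\alpha,q)\mapsto(\alpha e^{-\xi_s/2},\,qe^{\xi_s/2}),
\end{equation}
preserves $|\cdot|$.

Call a measurable random set of lines $S(\xi)$ \emph{covariant} if, for each $s$, \eqref{shift} maps it onto the set belonging to the shifted environment. A \emph{date} on $S$ is a measurable real function of the environment and the line that decreases by $s$ under this correspondence. The next lemma is a case of the mass transport principle (see \cite{lt}).

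\begin{lemma}\label{mt}
Let $S$ be covariant and let $g$ be a date on $S$. Then $\iota(S)=\E\,|S\cap\{0<g\le1\}|$ does not depend on the choice of $g$. Moreover, $\E\,|S\cap\{s<g\le s+1/n\}|=\iota(S)/n$ for all $s\in\R$ and integers $n\ge1$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 3.2}]
For two dates $g,g'$ and integers $i,j$, put
\[
m(i,j)=\E\,|S\cap\{i<g\le i+1,\ j<g'\le j+1\}|.
\]
By stationarity, $m(0,j)=m(-j,0)$. Summing over $j$ proves the first claim. The second follows from stationarity and additivity.
\end{proof}

Define the cumulative effort $F$ of a strategy with $x>0$ by
\[
x(T)=x_0\exp\Bigl(\xi_T-b\int_0^Tx\,\dd t-F(T)\Bigr).
\]
For an effort $h(t)$ this is $F(T)=\int_0^Th\,\dd t$.

\begin{theorem}\label{exact}
Assume (E), and put
\begin{equation}\label{formula}
Y^*=b\,\E\sup_{t\in\R}\frac{e^{\xi_t}}{(I_0+I_t)^2}\in(0,\infty],\qquad x^*(t)=e^{\xi_t}\,\frac{C'(I_t)}{C(I_t)} .
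\end{equation}
\begin{enumerate}
\item[(i)] Every strategy satisfies $\limsup_{T\to\infty}H(T)/T\le Y^*$ a.s.
\item[(ii)] Do not harvest until $x(t)\ge x^*(t)$, and keep $x=x^*$ from then on. This defines a strategy, and for it a.s.
\[
\frac{H(T)}T\to Y^*,\qquad\frac{F(T)}T\to\frac A2,\qquad\frac1T\int_0^Tx\,\dd t\to\frac K2 .
\]
\item[(iii)] $Y^*=\iota(S_+)$, where $S_+=\{(\alpha,q):0<\alpha<M(q)\}$.
\item[(iv)] Under (L), $\Yf=Y^*$.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 3.1}]
We begin with (iii). The set $S_+$ is covariant. Date a line in $S_+$ by the time $t$ at which $I_t=\alpha/q$. Substitute $\alpha=qu$, and note that $qu<M(q)$ means $q<\sup_vR(v)/(u+v)$. The lines dated in $(0,1]$ therefore have measure
\[
\int_{I_0}^{I_1}\sup_{v>0}\frac{R(v)^2}{(u+v)^2}\,\dd u=b\int_0^1\sup_{t\in\R}\frac{e^{\xi_s+\xi_t}}{(I_s+I_t)^2}\,\dd s .
\]
The last integrand is stationary in $s$, so $\iota(S_+)=Y^*$.

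Next, date the same line by the time $t$ at which $I_t$ is its first intersection with $C$. For fixed $q$, the function $C(u)-qu$ increases from $0$ to $M(q)$ on the interval $\{C'>q\}$. With this date, the lines dated in $(0,1]$ have measure
\[
2\int_0^\infty\!\!\int_{I_0}^{I_1}(C'(u)-q)^+\,\dd u\,\dd q=\int_{I_0}^{I_1}C'(u)^2\,\dd u=b\int_0^1e^{\xi_t}C'(I_t)^2\,\dd t .
\]
This integrand is stationary too. Lemma \ref{mt} and the ergodic theorem give
\begin{equation}\label{energy}
\frac1T\int_{I_0}^{I_T}C'(u)^2\,\dd u\to Y^*\quad\text{a.s.}
\end{equation}

(i) Write \eqref{dyn} as $\dd\mu=-\dd y-y^2\dd I$. We integrate by parts and complete the square, as in Picone's identity for Riccati equations:
\begin{equation}\label{picone}
\begin{split}
\int_{[0,T]}C(I_t)^2\,\dd\mu={}&x_0C(I_0)^2-y(T)C(I_T)^2+\int_{I_0}^{I_T}C'(u)^2\,\dd u\\
&-\int_0^T\bigl(C'(I_t)-y(t)C(I_t)\bigr)^2\,\dd I_t .
\end{split}
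\end{equation}
The left side is at least $H(T)$ because $C\ge R$. Now apply \eqref{energy}.

(ii) The process $y^*(t)=C'(I_t)/C(I_t)$ satisfies $\dd y^*=-(y^*)^2\dd I-\dd\mu^*$ with
\[
\dd\mu^*=-\frac{\dd C'(I_t)}{C(I_t)}\ge0 .
\]
At $u=I_t$ we have $1/y^*-I_t=(C(u)-uC'(u))/C'(u)$. The numerator equals $M(C'(u))$, so it is positive and nondecreasing. The denominator tends to $0$. Thus $1/y^*-I\to\infty$, whereas $1/y-I$ is constant in the absence of harvesting. The waiting time is therefore finite. After one lump catch the manager can follow $y^*$ by using $\mu^*$.

By Lemma \ref{conc}(iii) and the computation in \eqref{picone},
\[
\int_{(0,T]}e^{\bar\xi_t}\,\dd\mu^*=(CC')(I_0)-(CC')(I_T)+\int_{I_0}^{I_T}C'(u)^2\,\dd u .
\]
The left side is nondecreasing and has stationary increments. After division by $T$ it converges a.s. in $[0,\infty]$. The process $(CC')(I_T)$ is stationary, hence $o(T)$ in probability. By \eqref{energy} the limit is $Y^*$.

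After the waiting time, and up to additive constants, $b\int_0^Tx\,\dd t=\ln C(I_T)$ and $F(T)=-\ln C'(I_T)$. Both are asymptotic to $AT/2$ by Lemma \ref{conc}(ii).

(iv) This follows from (i), (ii) and Lemma \ref{ui}.
\end{proof}

\section{Sharp Bounds on the Yield}

In this section we prove the main results. Taking $t=0$ in \eqref{formula} gives $Y^*\ge b\,\E X_0^2/4$. We show that, for L\'evy noise, the supremum over all $t$ gains at most a factor of four. The proof counts lines by their last exit time, in the spirit of Tak\'acs's ballot theorems \cite{takacs}.

For each line with $\alpha<M(q)$, \emph{including those with $\alpha\le0$}, define
\[
g=\sup\{t:e^{\xi_t/2}>\alpha+qI_t\}\in\R,\qquad\rho=q(\alpha+qI_g).
\]
Then $g$ is a date, and $\rho$ is unchanged by \eqref{shift}. So for $\ell>0$ the set
\[
S_\ell=\{(\alpha,q):\alpha<M(q),\ \rho<\ell\}
\]
is covariant.

\begin{lemma}\label{exit}
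Assume (E).
\begin{enumerate}
\item[(i)] Every line in $S_+$ satisfies $\rho<X_{g-}$.
\item[(ii)] $\iota(S_\ell)\le b\ell^2$ for every $\ell>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 4.1}]
(i) By right-continuity, the set defining $g$ does not contain $g$. It therefore accumulates at $g$ from the left, and $e^{\xi_{g-}/2}\ge\alpha+qI_g$. If $\alpha>0$, this gives $q<e^{\xi_{g-}/2}/I_g$. Hence
\[
\rho\le qe^{\xi_{g-}/2}<e^{\xi_{g-}}/I_g=X_{g-}.
\]

(ii) Date a line in $S_\ell$ by the time $t$ at which $q(\alpha+qI_t)=\ell$. Since $\rho<\ell$, this time exists and is later than $g$. Therefore $e^{\xi_t/2}\le\alpha+qI_t=\ell/q$, that is, $q\le\ell e^{-\xi_t/2}$. For fixed $q$ we have $\alpha=\ell/q-qI_t$, so $|\dd\alpha|=qbe^{\xi_t}\dd t$. The lines dated in $(0,1]$ thus have measure at most
\[
\int_0^1be^{\xi_t}\int_0^{\ell e^{-\xi_t/2}}2q\,\dd q\,\dd t=b\ell^2 .\qedhere
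\]
\end{proof}

\begin{theorem}\label{main}
Under (L),
\begin{equation}\label{bounds}
\tfrac14\,rK\le\Ya\le\Yf\le rK .
\end{equation}
In particular, the rule $h=bx$ yields at least $\Yf/4$. Both constants in \eqref{bounds} are best possible:
\begin{enumerate}
\item[(i)] If $\xi_t=At$, then $\Yf=rK/4$.
\item[(ii)] In model \eqref{model}, fix $a,b,\tau$, $\sigma>0$ and $\beta\le1$, and suppose that $\lim_{\lambda\to0}A>0$. Then $\Ya/(rK)\to1$ and $\Yc/\Ya\to0$ as $\lambda\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 4.1}]
By Theorem \ref{rule}, only the last inequality in \eqref{bounds} needs proof. For $s<t$, put
\[
N_{s,t}(\ell)=|S_\ell\cap\{s<g\le t\}| .
\]
We claim that $N_{s,t}(\cdot)$ depends only on the increments of $\xi$ after time $s$. The change of variables
\[
\alpha'=(\alpha+qI_s)e^{-\xi_s/2},\qquad q'=qe^{\xi_s/2}
\]
is a bijection of $\R\times(0,\infty)$ with Jacobian one. (This is why intercepts of both signs were included.) Let $J_v=b\int_s^ve^{\xi_w-\xi_s}\dd w$. The condition $s<g\le t$ says that the inequality
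\[
e^{(\xi_v-\xi_s)/2}>\alpha'+q'J_v
\]
holds for some $v>s$ and for no $v>t$. Also $\rho=q'(\alpha'+q'J_g)$. This proves the claim.

Under (L), $N_{s,t}(\cdot)$ is therefore independent of $X_s$. Lemmas \ref{mt} and \ref{exit}(ii) give
\begin{equation}\label{slice}
\E N_{s,s+1/n}(X_s)\le\frac bn\,\E X_0^2 .
\end{equation}
Take a line in $S_+$ with $0<g\le1$, and let $s_n$ be the largest multiple of $1/n$ strictly below $g$. Then $X_{s_n}\to X_{g-}$. By Lemma \ref{exit}(i), $\rho<X_{s_n}$ for all large $n$. Theorem \ref{exact}, Fatou's lemma, \eqref{slice} and Lemma \ref{mom} now give
\[
\Yf=\E\,|S_+\cap\{0<g\le1\}|\le\liminf_{n\to\infty}\sum_{k=0}^{n-1}\E N_{k/n,(k+1)/n}(X_{k/n})\le b\,\E X_0^2=rK .
\]

(i) Here $r=A$ and $I_t=be^{At}/A$, so \eqref{formula} equals $A^2/(4b)$.

(ii) As $\lambda\to0$, $A$ tends to a finite limit $A_0>0$, while $r\to\infty$ because $\beta\le1$. Fix a large $z_0>1$. After each jump of $L$ of size $z>z_0$, harvest the added amount $\sigma zx(t-)$, and harvest nothing else. The population then follows the unharvested model with these jumps deleted. Its logarithmic growth rate is
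\[
A'=A-\int_{z_0}^\infty\ln(1+\sigma z)\,\nu(\dd z),
\]
which is positive for small $\lambda$. The compensation formula, Lemma \ref{mom} and Fatou's lemma give
\[
\Ya\ge\frac{A'}b\,\sigma\int_{z_0}^\infty z\,\nu(\dd z)=\frac{A'}b\,(r-O(1)).
\]
Hence
\[
\liminf_{\lambda\to0}\frac{\Ya}{rK}\ge1-\frac1{A_0}\int_{z_0}^\infty\frac{\ln(1+\sigma z)}{z^{1+\beta}}\,\dd z .
\]
Let $z_0\to\infty$. Finally, $\Yc/(rK)=A/(4r)\to0$.
\end{proof}

The fraction $1/4$ cannot be raised by choosing a different monotone rule, even if the comparison is only with adapted strategies.

\begin{theorem}\label{minimax}
Fix $b$ and $x_0$. Let $h:(0,\infty)\to[0,\infty)$ be nondecreasing and locally Lipschitz, and let $Y(h)$ be the yield of the effort $h(x(t))$. For every $\varepsilon>0$ there is an environment satisfying (L), with no negative jumps, in which
\[
Y(h)\le\bigl(\tfrac14+\varepsilon\bigr)\Ya .
\]
Consequently $\max_h\inf_\xi Y(h)/\Yf=1/4$, where $h$ ranges over these rules and $\xi$ over the environments satisfying (L). The maximum is attained by $h(x)=bx$.
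\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 4.2}]
Put
\[
\phi(x)=\frac{h(x)}{bx+h(x)},\qquad\Phi(x)=\int_0^x\phi(v)\,\dd v,\qquad\gamma=\liminf_{x\to\infty}\frac{\Phi(x)}x\in[0,1].
\]
Choose $\bar x>0$ with $\phi(\bar x)\ge\gamma-\varepsilon/2$, and set $a=b\bar x+h(\bar x)$. Let $n\to\infty$ along real numbers for which $\Phi(n\bar x)/(n\bar x)\to\gamma$. Take $\xi_t=at+N_t\ln n$, where $N$ is a Poisson process of rate $p=n^{-1/2}$. Harvesting the whole increment of every jump shows that
\begin{equation}\label{low}
\Ya\ge p(n-1)a/b .
\end{equation}

Under the rule $h$, the population moves monotonically towards $\bar x$ between jumps. Thus $x\ge\min(x_0,\bar x)$ at all times, and for large $n$ we have $x\ge\bar x$ after the first jump. Moreover,
\[
b(x-\bar x)^+\le bx+h(x)-a+a\mathbf 1_{\{x<\bar x\}},
\]
\[
\int_0^T(bx+h(x)-a)\,\dd t=N_T\ln n+\ln\frac{x_0}{x(T)} .
\]
It follows that
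\[
\limsup_{T\to\infty}\frac1T\int_0^T\E(x-\bar x)^+\dd t\le\delta_n:=\frac{p\ln n}{b},\qquad\delta_n\to0 .
\]
Between jumps, $\frac{\dd}{\dd t}\Phi(x)=ax\phi(x)-xh(x)$. Hence
\[
H(T)\le\Phi(x_0)+a\int_0^Tx\,\dd t+\int_0^T\Phi(nx(t-))\,\dd N_t .
\]
Since $\Phi(nx)\le\Phi(n\bar x)+n(x-\bar x)^+$ and $pn\to\infty$, we obtain
\[
Y(h)\le a(\bar x+\delta_n)+p\,\Phi(n\bar x)+pn\delta_n=pn(\gamma\bar x+o(1)).
\]
By \eqref{low},
\[
\limsup_{n\to\infty}\frac{Y(h)}{\Ya}\le\frac{\gamma b\bar x}a=\gamma(1-\phi(\bar x))\le\gamma(1-\gamma)+\frac\varepsilon2\le\frac14+\frac\varepsilon2 .
\]
The remaining assertions follow from Theorem \ref{main}.
\end{proof}

\section{Effects of the Noise Structure}

We now evaluate \eqref{formula} for the two kinds of noise in model \eqref{model}. With $\vartheta_t=\ln(I_t/I_0)=b\int_0^tX_s\,\dd s$, the formula becomes
\begin{equation}\label{theta}
\Yf=b\,\E\Bigl[X_0\sup_{t\in\R}\frac{X_te^{\vartheta_t}}{(1+e^{\vartheta_t})^2}\Bigr].
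\end{equation}

\begin{theorem}\label{bessel}
Let $\xi_t=At+\tau B(t)$ with $A,\tau>0$. Let $\mathcal M_d$ be the maximum of a standard Bessel bridge of dimension $d=2+4A/\tau^2$. Then
\[
\Yf=\frac{\tau^2A}{4b}\,\E\mathcal M_d^2 .
\]
In particular, $\Yf=\pi^2A^2/(6b)$ when $\tau^2=4A$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 5.1}]
Here $r=A+\tau^2/2$, and $X$ is the stationary diffusion $\dd X=X(r-bX)\dd t+\tau X\dd B$. Its marginal law is gamma with shape $d/2-1$ and scale $\tau^2/(2b)$. By reversibility, given $X_0$, its past and future are independent copies of this diffusion.

Run both halves in the clock $|\vartheta_t|$. They become independent copies of the diffusion
\[
\dd V=(r/b-V)\,\dd\vartheta+\tau\sqrt{V/b}\;\dd B(\vartheta).
\]
Under the probability $(X_0/K)\,\dd P$, the initial value is gamma with shape $d/2$ and the same scale. This is the reversible law of $V$. So the two-sided time-changed process is the stationary version of $V$.

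By It\^o's formula, that version can be written as $V_\vartheta=\frac{\tau^2}{4b}e^{-\vartheta}Q(e^\vartheta)$, where $Q$ is a squared Bessel process of dimension $d$ started at $0$. Then \eqref{theta} gives
\[
\Yf=bK\,\frac{\tau^2}{4b}\,\E\sup_{u>0}\frac{Q(u)}{(1+u)^2}.
\]
The process $(1-s)^2Q(s/(1-s))$, $0\le s<1$, is a squared standard Bessel bridge \cite[Ch.~XI]{ry}. This proves the formula. The value $\E\mathcal M_3^2=\pi^2/6$ is classical (see \cite{py}).
\end{proof}

For jump noise we need the expected maximum of a L\'evy process above a parabola. Such maxima also arise in Burgers turbulence with stable initial data \cite{bertoin}. For a path $\zeta$ indexed by $\R$ with $\zeta_0=0$, write
\[
W_\kappa(\zeta)=\sup_{t\in\R}(\zeta_t-\kappa t^2).
\]
Let $\widetilde L_t=L(t)-t\,\E L(1)$. For $\beta>1$, let $Z$ be the centred stable process with L\'evy measure $z^{-1-\beta}\dd z$ on $(0,\infty)$, and put $\chi_\beta=\E W_1(Z)$.

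We use the H\'ajek--R\'enyi inequality. If $\zeta$ is a square-integrable martingale with $\zeta_0=0$, and $p$ is positive, continuous and nondecreasing, then
\begin{equation}\label{hr}
P\bigl(|\zeta_t|>p(t)\text{ for some }t\ge0\bigr)\le\int_0^\infty p(t)^{-2}\,\dd\E\zeta_t^2 .
\end{equation}

\begin{lemma}\label{parab}
For $\beta\in(3/2,2)$ we have $0<\chi_\beta<\infty$. For fixed $\kappa,\lambda>0$, as $\sigma\to0$,
\[
\E W_\kappa(\sigma\widetilde L)\sim
\begin{cases}
\frac{2}{3\sqrt\kappa}\,\Gamma(\frac32-\beta)\lambda^{\beta-3/2}\sigma^{3/2},&0<\beta<3/2,\\[3pt]
\frac1{3\sqrt\kappa}\,\sigma^{3/2}\ln(1/\sigma),&\beta=3/2,\\[3pt]
\chi_\beta\,\kappa^{-1/(2\beta-1)}\sigma^{2\beta/(2\beta-1)},&3/2<\beta<2 .
\end{cases}
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 5.1}]
\emph{A tail estimate.} Let $\zeta$ be a centred L\'evy process with no Gaussian part and with L\'evy measure $\Pi$ on $(0,\infty)$. Fix $\varepsilon,\delta\in(0,1/4)$. For a level $v>0$, put $p(t)=v+\kappa t^2$ and
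\[
n_c(v)=\int_0^\infty\Pi\bigl((cp(t),\infty)\bigr)\dd t,\qquad m(v)=v^{-1/2}\int_{z>\delta v}z\,\Pi(\dd z),
\]
\[
s(v)=\int_0^\infty p(t)^{-2}\int_{z\le\delta p(t)}z^2\,\Pi(\dd z)\,\dd t .
\]
Call a jump at time $t$ large if it exceeds $\delta p(t)$. The number of large jumps on $\R$ is Poisson with mean $2n_\delta(v)$, and Markov's inequality gives
\[
n_\delta(v)\le\frac{\pi\,m(v)}{2\delta\sqrt\kappa}.
\]

Suppose that $m(v)\le2\varepsilon\sqrt\kappa$. The compensator of the large jumps is then at most $|t|\sqrt v\,m(v)\le\varepsilon p(t)$ in absolute value. By \eqref{hr}, the compensated sum of the other jumps stays within $\pm\varepsilon p(t)$, except on an event of probability at most $2\varepsilon^{-2}s(v)$.

Outside this event, a jump exceeding $(1+2\varepsilon)p(t)$ at a time $t>0$ forces $W_\kappa(\zeta)>v$. Conversely, $W_\kappa(\zeta)>v$ requires either two large jumps or a jump exceeding $(1-2\varepsilon)p(t)$ at a time $t>0$. Indeed, large jumps at negative times only lower $\zeta$ on $(-\infty,0)$. Therefore
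\begin{equation}\label{tail}
n_{1+2\varepsilon}(v)-e(v)\le P(W_\kappa(\zeta)>v)\le n_{1-2\varepsilon}(v)+e(v),
\end{equation}
where $e(v)=2n_\delta(v)^2+2\varepsilon^{-2}s(v)$.

\emph{The case $\beta\le3/2$.} Take $\zeta=\sigma\widetilde L$. Put $\Lambda=\Gamma(\frac32-\beta)\lambda^{\beta-3/2}\sigma^{3/2}$ if $\beta<3/2$, and $\Lambda=\frac12\sigma^{3/2}\ln(1/\sigma)$ if $\beta=3/2$. Since $\Lambda/\sigma\to0$, direct integration against $\nu$ shows that, for each fixed $c>0$,
\begin{equation}\label{three}
\int_{z>c\Lambda}z^{3/2}\dd\Pi\sim\Lambda,\qquad\int_{z>c\Lambda}z\,\dd\Pi=o(\Lambda^{1/2}),\qquad\int_{z\le c\Lambda}z^2\dd\Pi=o(\Lambda^{3/2}).
\end{equation}
Let $v_0=\varepsilon\Lambda$. By the second relation, $m$ and $n_\delta$ tend to $0$ uniformly on $[v_0,\infty)$, so \eqref{tail} applies there. For $f\ge0$,
\[
\int_{v_0}^\infty\!\!\int_0^\infty f(v+\kappa t^2)\,\dd t\,\dd v=\kappa^{-1/2}\int_{v_0}^\infty f(w)\sqrt{w-v_0}\,\dd w .
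\]
Together with \eqref{three}, this gives
\begin{align*}
\int_{v_0}^\infty n_c(v)\,\dd v&=\frac2{3\sqrt\kappa}\int\bigl((z/c-v_0)^+\bigr)^{3/2}\dd\Pi\sim\frac{2\Lambda}{3\sqrt\kappa\,c^{3/2}},\\
\int_{v_0}^\infty s(v)\,\dd v&\le\frac2{\sqrt\kappa}\int\frac{z^2\,\dd\Pi}{\max(v_0,z/\delta)^{1/2}}=2\sqrt{\delta/\kappa}\,\Lambda+o(\Lambda).
\end{align*}
In particular, $\int_{v_0}^\infty n_\delta^2\,\dd v=o(\Lambda)$. Integrate \eqref{tail} over $v\ge v_0$; the levels below $v_0$ contribute at most $\varepsilon\Lambda$. Letting $\sigma\to0$, then $\delta\to0$, then $\varepsilon\to0$, we obtain $\E W_\kappa(\zeta)\sim2\Lambda/(3\sqrt\kappa)$.

\emph{The case $\beta>3/2$.} Let $t_\sigma=(\sigma/\kappa)^{\beta/(2\beta-1)}$ and $\omega=\lambda t_\sigma^{1/\beta}$. The process $Z^\omega_t=t_\sigma^{-1/\beta}\widetilde L_{t_\sigma t}$ has L\'evy measure $e^{-\omega z}z^{-1-\beta}\dd z$, and
\[
W_\kappa(\sigma\widetilde L)=\kappa t_\sigma^2\,W_1(Z^\omega).
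\]
It suffices to show that $\E W_1(Z^\omega)\to\chi_\beta\in(0,\infty)$ as $\omega\to0$.

For $Z^\omega$, with $Z^0=Z$, each of $m(v)$, $n_c(v)$ and $s(v)$ is $O(v^{1/2-\beta})$ uniformly in $\omega\ge0$. By \eqref{tail}, so is $P(W_1(Z^\omega)>v)$. These variables are thus uniformly integrable, and $\chi_\beta<\infty$. Also $\chi_\beta>0$, because $P(Z_1>1)>0$.

We may write $Z=Z^\omega+Z'$, where $Z'$ is a centred L\'evy process with
\[
\E|Z'_1|\le2\int_0^\infty(1-e^{-\omega z})z^{-\beta}\dd z\to0 .
\]
Doob's inequality for the reverse martingale $Z'_t/t$ shows that $\sup_{t\ne0}|Z'_t/t|\to0$ in probability. Since $Z_t=o(|t|)$ as $|t|\to\infty$, it follows that $W_1(Z^\omega)\to W_1(Z)$ in probability, and hence in mean.
\end{proof}

\begin{theorem}\label{transition}
In model \eqref{model}, let $\tau=0$ and fix $a,b,\lambda>0$. As $\sigma\to0$, the gain $\Ya-\Yc$ is of order $\sigma^2$, whereas
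\[
\Yf-\Yc\sim
\begin{cases}
\dfrac a{3b}\,\Gamma(\tfrac32-\beta)\,\lambda^{\beta-3/2}\,\sigma^{3/2},&0<\beta<3/2,\\[8pt]
\dfrac a{6b}\,\sigma^{3/2}\ln(1/\sigma),&\beta=3/2,\\[8pt]
\dfrac{\chi_\beta}b\Bigl(\dfrac{a^2}4\Bigr)^{\frac{2\beta-2}{2\beta-1}}\sigma^{\frac{2\beta}{2\beta-1}},&3/2<\beta<2 .
\end{cases}
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 5.2}]
We have $A=a+O(\sigma)$, and $r-A=\int[\sigma z-\ln(1+\sigma z)]\nu(\dd z)$ is of order $\sigma^2$. Theorem \ref{rule} gives the claim about $\Ya$, and also $rK/4=\Yc+O(\sigma^2)$. Below, $\sigma$ is small and $c$ denotes constants independent of $\sigma$.

\emph{Step 1: linearization.} Let $\eta_t=\xi_t-At$. The jumps of $\eta/\sigma$ are $\ln(1+\sigma z)/\sigma\le z$. So there is $c_0>0$, independent of $\sigma$, with $\ln\E e^{\pm\lambda\eta_1/(2\sigma)}\le\lambda c_0/2$. By the maximal inequality for nonnegative supermartingales,
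\[
D=\sup_{t\in\R}\bigl(|\eta_t|/\sigma-c_0|t|\bigr)\quad\text{satisfies}\quad P(D>v)\le4e^{-\lambda v/2}.
\]
Put $\Delta=\sigma(D+c_0)$. Then $\E[\Delta^2e^{c\Delta}]=O(\sigma^2)$ for every fixed $c$, and
\begin{equation}\label{est}
|\eta_t|\le\Delta+c_0\sigma|t|,\qquad|\ln(AI_t/b)-At|\le c\Delta+c_0\sigma|t| .
\end{equation}
The second estimate follows by inserting the first into the definition of $I_t$.

Define
\[
\Psi(t)=\xi_t-2\ln\frac{1+e^{\vartheta_t}}2,\qquad\Psi^*=\sup_t\Psi(t)\ge0 .
\]
Formula \eqref{formula} reads $\Yf=\frac b4\E[X_0^2e^{\Psi^*}]$. The function $\vartheta\mapsto\ln(1+e^\vartheta)$ is $1$-Lipschitz, so
\begin{equation}\label{psi}
\bigl|\Psi(t)-\eta_t+2\ln\cosh(At/2)\bigr|\le2|\vartheta_t-At| .
\end{equation}
By \eqref{est} and \eqref{psi},
\begin{equation}\label{far}
\Psi(t)\le-2\ln\cosh(At/2)+c\Delta+3c_0\sigma|t| .
\end{equation}
Hence $\Psi^*\le c\Delta$. Also $|\ln(bX_0/a)|\le c\Delta$ by \eqref{est}. With $\kappa=a^2/4$, Lemma \ref{mom} gives
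\begin{equation}\label{lin}
\Yf-\frac{rK}4=\frac1{4b}\E\bigl[(bX_0)^2(e^{\Psi^*}-1)\bigr]=\frac\kappa b\,\E\Psi^*+O(\sigma^2).
\end{equation}

\emph{Step 2: comparison with a parabola.} Fix $\delta\in(0,\kappa/3)$. We claim that
\begin{equation}\label{sandwich}
W_{\kappa+2\delta}(\eta)-c_\delta\Delta^2\le\Psi^*\le W_{\kappa-2\delta}(\eta)+c_\delta\Delta^2 .
\end{equation}
Choose $t_0\in(0,1]$ such that $|2\ln\cosh(At/2)-\kappa t^2|\le\delta t^2$ for $|t|\le t_0$ and all small $\sigma$. By \eqref{est} and \eqref{far}, there is a constant $\Delta_0\in(0,1]$ such that, when $\Delta\le\Delta_0$, all three suprema in \eqref{sandwich} may be restricted to $|t|\le t_0$. In that range \eqref{est} gives $|bX_t-A|\le c\Delta$, and so
\[
2|\vartheta_t-At|\le c\Delta|t|\le\delta t^2+c_\delta\Delta^2 .
\]
Now \eqref{sandwich} follows from \eqref{psi}. When $\Delta>\Delta_0$, all three suprema lie in $[0,c_\delta\Delta^2]$, so \eqref{sandwich} holds again.

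\emph{Step 3: conclusion.} The process $\eta'=\sigma\widetilde L-\eta$ is a centred L\'evy process with variance $O(\sigma^4)$ per unit time. By \eqref{hr}, $P(W_\delta(\pm\eta')>v)\le c_\delta\sigma^4v^{-3/2}$, so $\E W_\delta(\pm\eta')=O(\sigma^{8/3})$. Using
\[
W_{\kappa_1+\kappa_2}(\zeta+\zeta')\le W_{\kappa_1}(\zeta)+W_{\kappa_2}(\zeta'),
\]
we deduce from \eqref{sandwich} that
\[
\E W_{\kappa+3\delta}(\sigma\widetilde L)-O(\sigma^2)\le\E\Psi^*\le\E W_{\kappa-3\delta}(\sigma\widetilde L)+O(\sigma^2).
\]
Apply Lemma \ref{parab}, let $\delta\to0$, and substitute into \eqref{lin}.
\end{proof}

\section{Analysis and Conclusions}

Table 1 compares four ways of managing the same population, in the Brownian model with $A=b=1$ and $\tau^2=4$. Here $r=3$, $K=1$, and $X_0$ is chi-square with one degree of freedom. The third row is a numerical evaluation of the formula $\Ya=\max_c\E[rX_0-bX_0^2\mid X_0\le c]$ of \cite{ah}. The other values are exact.

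\begin{table}[h!]
\centering
\caption{Yield under different information ($A=b=1$, $\tau^2=4$, no jumps).}
\small
\begin{tabular}{|l|l|c|}
\hline
Strategy & Information used & Yield\\
\hline
Best constant effort & $A$ & $1/4$\\
Rule $h=bx$ & $b$ and the current population & $3/4$\\
Best threshold & The model and the current population & $\approx1.02$\\
Perfect foresight & $b$ and the whole path of $\xi$ & $\pi^2/6\approx1.64$\\
\hline
\end{tabular}
\end{table}

\subsection*{(1) Amount and Timing of Effort}

In every environment satisfying (E), the optimal strategy of Theorem \ref{exact} has the same mean effort $A/2$ and the same mean population $K/2$ as the best constant effort. Its entire gain comes from timing. After the initial catch, it harvests only when $R$ touches its concave majorant.

\subsection*{(2) Value of Monitoring and of Forecasting}

Under (L), replacing the best constant effort by the rule $h=bx$ multiplies the yield by exactly $r/A$. This factor is unbounded, even within model \eqref{model}. All further information, including the law of the noise and its entire future, can multiply the yield by at most four.

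The upper bound $Y^*\le b\,\E X_0^2$ does not follow from (E) alone. To see this, add to $At$ a pulse of height $n$ and width $e^{-2n}$ once per unit time, with a uniform random phase. Then $\E X_0^2$ stays bounded as $n\to\infty$, while \eqref{formula} is of order $e^n$.

\subsection*{(3) Roles of the Structure Parameters $(\beta,\lambda)$}

For weak jump noise and $\tau=0$, knowing the schedule of interventions is worth more, in order of magnitude, than reacting to them optimally. If $\beta<3/2$, the gain comes from single large interventions, and its leading term decreases with $\lambda$. If $\beta>3/2$, the gain comes from accumulations of small interventions, and its leading term does not involve $\lambda$. In the regime of Theorem \ref{main}(ii), where $\beta\le1$ and tempering is weak, we have instead $\Yf/\Ya\to1$. There it is asymptotically enough to harvest after the large jumps have occurred.

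\medskip
Several questions remain open. The factor four is sharp for the rule $h=bx$, but we have not determined the best constant in $\Yf\le c\,\Ya$. Table 1 and Theorem \ref{main} place it between about $1.6$ and $4$. It would also be useful to treat forecasts with a finite horizon, bounded harvesting capacity, and growth laws other than the logistic one.

\end{document}
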